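# The Cost of a Stable Variance Map in Highly Sparse Deep Networks at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Price et al. (2024) stabilize deep networks with sparse hidden layers by clipping a shifted ReLU. We determine how far any other activation can improve on this, for feedforward networks with i.i.d. Gaussian weights and biases on the Edge of Chaos, as the fraction $p$ of active neurons tends to zero. Suppose that the fixed point of the variance map is globally attracting. For monotone activations, the largest share of the variance that can come from the previous layer, rather than from the bias, is asymptotically about $12.07\,p\log(1/p)$, and clipping attains it. Over all locally Lipschitz activations it is asymptotically $\frac{4e}{9}(2/\pi)^{1/3}p^{2/3}\log(1/p)$, attained by a narrow bump. The gap also affects network size. Among widths polynomial in $1/p$, keeping gradients of order one through $L$ layers requires width of order $L/(p\log(1/p))^2$ for every such monotone activation. The bump needs only order $L/p$, and both orders are optimal. We also find the optimal rates at which inputs merge with depth, and treat bounded basins of attraction. All results concern initialization, not training.

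## 1 Introduction

A hidden layer in which most entries vanish uses only a few columns of the next weight matrix, which makes sparse activations an attractive way to save computation. We consider feedforward networks of width $N$,

$$h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad l=1,\dots,L, \tag{1}$$

with independent weights $\mathcal N(0,\sigma_w^2/N)$ and biases $\mathcal N(0,\sigma_b^2)$. At large width the entries of $h^l$ are Gaussian, and their variance evolves by a scalar *variance map*.

Price et al. (2024) showed that the shifted ReLU and soft thresholding make the fixed point $q^*$ of this map unstable on the Edge of Chaos (EoC). They restored local stability by clipping, as in

$$\mathsf{CReLU}_{\tau,m}(x)=\min\{(x-\tau)_+,m\},$$

and trained networks with 85% sparsity. At high sparsity they met two failures. A large $m$ makes the variance map approach or cross the diagonal again, so that the variance leaves $q^*$. A small $m$ gives slow and erratic training. They asked whether smooth variants would do better.

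We show that protecting the fixed point has an unavoidable cost in signal, and compute that cost over all activations. Clipping is asymptotically optimal in this respect among monotone activations. Giving up monotonicity gains a power of the active fraction, both in signal and in the width needed to propagate gradients.

### 1.1 Main Results

Let $Z$ be standard normal, with density $g$, law $\gamma$ and tail $\bar\Phi$. Replacing $\phi$ by

$$f(z)=\sigma_w\,\phi(\sqrt{q^*}\,z)/\sqrt{q^*}$$

rescales (1) to a network with $\sigma_w=q^*=1$. We use this normalization throughout, so our results cover every choice of $q^*$. The bias variance is then $1-\eta$, where $\eta=\mathbb E f(Z)^2$. The variance and correlation maps are

$$V(q)=1-\eta+U(q),\qquad U(q)=\mathbb E f(\sqrt q Z)^2,\qquad R(\rho)=1-\eta+\mathbb E f(X)f(X'),$$

where $X,X'$ are jointly Gaussian and standard, with correlation $\rho$. The EoC condition is $\mathbb E f'(Z)^2=1$.

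**Definition.** For $Q\in(1,\infty]$, let $\mathcal A=\mathcal A(p,Q)$ be the set of locally Lipschitz $f$ with $\eta\le1$ that are

- *sparse:* $\mathbb P(f(Z)\ne0)\le p$;
- *critical:* $\mathbb E f'(Z)^2=1$;
- *stable:* $V'(1)<1$, and the iterates of $V$ are finite and converge to $1$ from every $q\in(1/Q,Q)$.

Thus $Q=\infty$ means global stability. Let $\mathcal M$ be the set of monotone members of $\mathcal A$; it includes the stable clipped soft thresholds. Let $\mathcal C\subset\mathcal M$ consist of the members that are multiples of some $\mathsf{CReLU}_{\tau,m}$, where from now on

$$\bar\Phi(\tau)=p,\qquad \lambda=\log(1/p).$$

As $p\to0$ we have $\tau^2\sim2\lambda$ and $g(\tau)\sim\tau p$.

We compare activations by four quantities.

1. The **signal share** $\eta=1-\sigma_b^2/q^*$, the part of the variance supplied by the previous layer.
2. The **separation** $\delta_L=1-R^{\circ L}(0)$ that remains between two uncorrelated pre-activations after $L$ further layers.
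3. The **Jacobian spread** $\kappa=\mathbb E f'(Z)^4$. In the large-width theory of Pennington et al. (2018), the squared singular values of the input-output Jacobian have variance $L\kappa$.
4. The **width** needed to keep gradients of order one for $L$ layers, defined in Section 4.

| | Best in $\mathcal C$ | Best in $\mathcal M$ | Best in $\mathcal A$ |
|---|---|---|---|
| Signal share | $\sim\frac2\mu\,p\lambda$ | $\sim\frac2\mu\,p\lambda$ | $\sim\frac{4e}9(\frac2\pi)^{1/3}p^{2/3}\lambda$ |
| Separation | $\asymp p^2\lambda^3/L^2$ | $\asymp p^2\lambda^3/L$ | $\asymp p^{2/3}\lambda/L$ |
| Jacobian spread | $\sim\mu/(4p^2\lambda^2)$ | $\sim\mu/(4p^2\lambda^2)$ | $1/p$ |
| Width | $\asymp L/(p^2\lambda^2)$ | $\asymp L/(p^2\lambda^2)$ | $\asymp L/p$ |

*Table 1. Optimal values under global stability as $p\to0$, where $\mu=\max_{u>0}u^2\bar\Phi(u)\approx0.1657$. The first two separation entries assume $L\ge4\log\lambda$. The last row concerns widths polynomial in $1/p$.*

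Each entry has matching upper and lower bounds. A single activation attains the whole last column up to constant factors.

Global stability is not needed for a polynomial gap. Put $\theta=1-1/Q$. For every fixed $Q>1$, the optimal signal share is $p^{\theta+o(1)}$ in $\mathcal M$ and $p^{2\theta/(2+\theta)+o(1)}$ in $\mathcal A$. The optimal Jacobian spreads are $p^{-1-\theta+o(1)}$ and $p^{-1}$. We make no claim about basins that shrink with $p$.

All limits below are as $p\to0$. The constants $c,C$, and those implicit in $\asymp$, may depend on $Q$ and on the fixed parameters of a construction, but not on $p$, $L$, $N$ or $f$.

### 1.2 Related work

The variance and correlation maps and the EoC were developed by Poole et al. (2016) and Schoenholz et al. (2017). Closest to this paper are Price et al. (2024) and its sequel, Dent & Tanner (2026), which reaches 90% sparsity by raising $q^*$. Both study particular families of activations and do not give bounds over all activations. Raising $q^*$ while scaling the threshold and clipping level by $\sqrt{q^*}$ leaves $f$ unchanged. It can affect training, but it does not affect the quantities above. Chun & Lee (2023) use input-dependent thresholds, which lie outside (1). Murray et al. (2022) design activations with a large linear region around the origin, which high sparsity rules out.

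For a fixed activation, Hayou et al. (2019) found the correlation rates $L^{-2}$ in the ReLU-like case and $L^{-1}$ in the smooth case. Our contribution to this question is the optimal dependence on $p$, uniformly in depth. We use the Hermite expansion of Daniely et al. (2016) and a fractional-linear comparison of the kind used for branching processes (Agresti, 1974).

Hanin & Nica (2020) showed that, for Gaussian matrices with independent Bernoulli($p$) masks and $p$ bounded below, the logarithm of the squared gradient norm has variance about $(3/p-1)L/N$. This suggests the scale $L/p$. Roberts et al. (2022) give expansions in $1/N$ for a fixed activation. In our setting the masks depend on the forward pass, and the bounds must be uniform over activations that degenerate as $p\to0$.

Localized activations have previously been used to obtain sparse features (Pan et al., 2021; Lan & Mahmood, 2023). We do not claim that idea. Our results concern their optimal placement and scaling on the EoC.

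### 1.3 Organisation of the paper

Section 2 treats monotone activations. Section 3 introduces the bumps and states their optimality. Section 4 passes to finite width, and Section 5 lists open questions. Longer derivations are in the appendices.

## 2 The limits of clipping and of all monotone sparsifying activations

Stability enters our impossibility results through one inequality, proved in App. A:

$$U(q)\le q-1+\eta\le q\qquad\text{for all finite }q\in[1,Q]. \tag{2}$$

Define

$$\eta_{\mathcal M}=\begin{cases}(Q-1)\,p/\bar\Phi(\tau/\sqrt Q),&Q<\infty,\\ p\tau^2/\mu,&Q=\infty,\end{cases}\qquad\qquad \kappa_{\mathcal M}=\frac1{2p\lambda\,\eta_{\mathcal M}}.$$

By the Gaussian tail estimate, $\eta_{\mathcal M}\asymp e^{-\theta\tau^2/2}$ for finite $Q$, and $\eta_{\mathcal M}\asymp\tau e^{-\tau^2/2}$ for $Q=\infty$.

**Theorem 1.** *Fix $Q\in(1,\infty]$. As $p\to0$:*

*(a) $\sup_{\mathcal M}\eta\sim\sup_{\mathcal C}\eta\sim\eta_{\mathcal M}$.*

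*(b) $\inf_{\mathcal M}\kappa\sim\inf_{\mathcal C}\kappa\sim\kappa_{\mathcal M}$.*

*(c) Uniformly in $L\ge4\log\lambda$, we have $\sup_{\mathcal M}\delta_L\asymp\lambda\eta_{\mathcal M}^2/L$ and $\sup_{\mathcal C}\delta_L\asymp\lambda\eta_{\mathcal M}^2/L^2$.*

Here we prove the bounds in (a) and (b) that hold for every $f\in\mathcal M$. The matching constructions are in App. B, and (c) is proved in App. D.

Let $p<1/2$ and, changing sign if necessary, let $f$ be nondecreasing. Its zero set is an interval containing $[-\tau,\tau]$. Each set $\{f^2>y\}$, $y>0$, therefore consists of at most two half-lines, each at some distance $t\ge\tau$ from the origin. For $q\ge1$ the ratio $\bar\Phi(t)/\bar\Phi(t/\sqrt q)$ is nonincreasing in $t\ge0$, because the Gaussian hazard rate is increasing. Integrating over $y$ and using (2) gives

$$\eta\le\frac{p\,U(q)}{\bar\Phi(\tau/\sqrt q)}\le\frac{p\,(q-1+\eta)}{\bar\Phi(\tau/\sqrt q)}.$$

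Take $q=Q$ if $Q$ is finite. Otherwise take $q=\tau^2/u^2$, where $u$ attains $\mu$. In both cases $\eta\le(1+o(1))\eta_{\mathcal M}$.

Next, $\mathbb E[Z^2;f(Z)\neq0]\le2\lambda p+\mathbb E(Z^2-2\lambda)_+\le2p(\lambda+1)$. Gaussian integration by parts and Cauchy–Schwarz give

$$(\mathbb E|f'(Z)|)^2=(\mathbb E Zf(Z))^2\le2p(\lambda+1)\eta\le\frac{1+o(1)}{\kappa_{\mathcal M}}. \tag{3}$$

By Hölder's inequality, $1=\mathbb E f'(Z)^2\le(\mathbb E|f'(Z)|)^{2/3}\kappa^{1/3}$. Hence $\kappa\ge(1-o(1))\kappa_{\mathcal M}$.

For a clipped ReLU, $1/\kappa$ is the fraction of neurons with nonzero derivative. Under global stability, a fraction $p$ of the neurons is active but only $O(p^2\lambda^2)$ can pass a gradient. The theorem also addresses the question about smooth variants. In this regime, monotone smoothing gains a factor of order $L$ in separation, and gains nothing to leading order in signal share or Jacobian spread.

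## 3 Gaining signal and gradient flow via bump activations

Once a monotone activation has risen, it remains large on a whole half-line, and this inflates $V(q)$ for $q>1$. We therefore let the activation return to zero. Fix a Lipschitz profile $\psi$ that is positive on $(0,1)$ and zero elsewhere, and set

$$f(x)=\sqrt H\,\psi\!\left(\frac{x-a}{w}\right). \tag{4}$$

The following heuristic, which ignores logarithms, locates the best position $a$ when $Q=\infty$. Sparsity gives $wg(a)\approx p$, criticality gives $\eta\approx w^2$, and stability requires $\eta\lesssim g(a)$. Moving outwards permits a wider bump but tightens the stability constraint. The two effects balance at $w\approx p^{1/3}$ and $\eta\approx p^{2/3}$.

The next theorem confirms this and shows that no other shape, with any number of active intervals, does better. Define

$$B_Q=\begin{cases}\sqrt Q\,(Q-1),&Q<\infty,\\(4e\lambda/9)^{3/2},&Q=\infty,\end{cases}\qquad \eta_{\mathcal A}=\Big[B_Q\big(\sqrt{2/\pi}\;p\big)^{\theta}\Big]^{2/(2+\theta)},\qquad\kappa_{\mathcal A}=\frac1p.$$

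**Theorem 2.** *Fix $Q\in(1,\infty]$. As $p\to0$:*

*(a) $\sup_{\mathcal A}\eta\sim\eta_{\mathcal A}$.*

*(b) $\min_{\mathcal A}\kappa=\kappa_{\mathcal A}$ for all sufficiently small $p$.*

*(c) Uniformly in $L\ge1$, we have $\sup_{\mathcal A}\delta_L\asymp\eta_{\mathcal A}/L$.*

Parts (a) and (b) are proved in App. C, and (c) in App. D.

### 3.1 Choosing the position, width and profile of the bump

Fix $\varepsilon\in(0,1)$ and put $r_\psi=\int\psi^2/\int\psi'^2$. Determine $a>0$, then $w$, then $H$ from

$$e^{-(2+\theta)a^2/2}=\frac{2\pi r_\psi\,p^2}{(1-\varepsilon)B_Q},\qquad\gamma([a,a+w])=p,\qquad\mathbb E f'(Z)^2=1. \tag{5}$$

For $Q=\infty$ this gives $a^2\sim\frac43\lambda$, whereas the clipped ReLU starts at $\tau^2\sim2\lambda$. App. C shows that $f\in\mathcal A$ for small $p$, and that

$$\eta\sim(1-\varepsilon)^{2/(2+\theta)}\,(\pi^2r_\psi)^{\theta/(2+\theta)}\,\eta_{\mathcal A}. \tag{6}$$

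Three profiles on $(0,1)$ are useful.

- The sine $\psi(x)=\sin\pi x$ has $\pi^2r_\psi=1$ and gives the optimal signal share as $\varepsilon\downarrow0$.
- The tent $\psi(x)=\min(x,1-x)$, a combination of three ReLUs, has $\kappa=1/p$ exactly. For $Q=\infty$ and small $\varepsilon$ it retains about $(\pi^2/12)^{1/3}\approx94\%$ of the optimal signal share.
- The smooth profile $\psi(x)=\sin^2\pi x$ is within constant factors of all three optima in Theorem 2.

## 4 Networks of finite width

Consider the normalized network with all widths equal to $N$. Take an input with $\|x^0\|^2=\eta N$, so that the first layer starts exactly at the fixed point. For any fixed unit vector $u$, let

$$G_l=\Big\|\frac{\partial x^l}{\partial x^0}\,u\Big\|^2,\qquad \mathcal G=\Big\{\tfrac12\le G_l\le2\ \text{ for all }l\le L\Big\}.$$

The EoC is designed to give $G_l=1$ at infinite width. We ask how wide the network must be for $\mathcal G$ to be likely.

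**Theorem 3.** *Fix $Q\in[3,\infty]$ and $\alpha>0$. There are $c,C>0$ such that the following hold for all sufficiently small $p$, all $L\ge1$, all $N\le p^{-\alpha}$, and each $\mathcal X\in\{\mathcal M,\mathcal A\}$.*

*(a) If $N\le cL\kappa_{\mathcal X}$, then $\mathbb P(\mathcal G)\le1/10$ for every $f\in\mathcal X$.*

*(b) If $N\ge CL\kappa_{\mathcal X}$, then $\mathbb P(\mathcal G)\ge9/10$ for an explicit $f\in\mathcal X$. For $\mathcal M$ it is the clipped ReLU of App. B. For $\mathcal A$ it is any of the three bumps of Section 3.1. In both cases $\varepsilon=1/2$.*

Under global stability and in this range of widths, a monotone activation with active fraction $p$ thus needs at least of order $L/(p\lambda^2)$ *active* neurons per layer. This number grows as the network becomes sparser. For a bump, order $L$ active neurons suffice.

Part (a) does not follow from the bounds on $\kappa$, since a large fourth moment may come from events that never occur in a typical network. The proof in App. E conditions on the entire forward pass. It then approximates $\log G_l$ by a sum of independent terms and bounds the spread of that sum from below.

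## 5 Conclusions and avenues for future work

With a fixed basin of attraction and a vanishing active fraction, clipping already gives the best signal share and Jacobian spread available to a monotone activation. A suitably placed bump improves both by a power of $p$, and no activation improves them further.

These results are asymptotic. They do not show an advantage at 85% or 90% sparsity, and whether bump networks train well is untested. The shortage of neurons with nonzero derivative is a possible cause of the small-$m$ failure seen by Price et al., but we have not proved this. Theorem 3 for $Q<3$ or for larger widths remains open, as do convolutional and residual versions.

## Reproducibility

No result relies on numerical experiments. All proofs are in Section 2 and Appendices A–E.

## A Stability of the variance map

A change of variables gives

$$\sqrt q\,U(q)=F(1-1/q),\qquad F(t)=\mathbb E\big[f(Z)^2e^{tZ^2/2}\big]. \tag{7}$$

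The function $F$ is increasing and convex, and it is smooth in the interior of the set where it is finite.

**Proof of (2).** If $f\in\mathcal A$, then $V(q)<q$ just to the right of $1$, and $V$ has no fixed point in $(1,Q)$. By continuity, $V(q)<q$ on all of $(1,Q)$. A finite endpoint $Q$ is covered by monotone convergence in (7). ∎

The constructions use the following converse.

**Lemma 4.** *Let $f=f_p$ be bounded functions with $U(q)\to0$ for each fixed $q\in[1,Q)$. Suppose that for some fixed $\beta<1$ and all small $p$,*

$$U(Q)\le\beta(Q-1)\quad\text{if }Q<\infty,\qquad\qquad \sup_{q\ge1}U(q)/q\le\beta\quad\text{if }Q=\infty.$$

*Then $\eta<1/2$ and $f$ is stable for all small $p$.*

*Proof.* For finite $Q$, (7) gives $U(q)\le\beta(Q-1)\sqrt{Q/q}$ when $q\le Q$. So in both cases there is a fixed $q_0\in(1,Q)$ with $U(q)<q-1$, and hence $V(q)<q$, on $[q_0,Q)$.

Put $t_0=1-1/q_0$. For small $p$ we have $F(t_0)<t_0/2$, so $\eta=F(0)<1/2$. Convexity gives $F'(0)<1/2$, together with

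$$F(t)\le\eta+t/2\quad(0\le t\le t_0),\qquad F(t)\ge\eta+t/2\quad(t\le0).$$

Consequently:

- $V'(1)=F'(0)-\eta/2<1$;
- $V(q)\le1+(q-1)/2<q$ for $1<q\le q_0$;
- $V(q)\ge1-(1-q)/(2q)>q$ for $1/2<q<1$;
- $V(q)\ge1-\eta>q$ for $q\le1/2$.

By (7), $\sqrt q\,V(q)$ is increasing. Thus $V(q)\ge q^{-1/2}$ for $q>1$, and $V(q)\le q^{-1/2}$ for $q<1$. Together these bounds give $|\log V(q)|<|\log q|$ for all $q\ne1$ in $(1/Q,Q)$. Along an orbit $|\log q|$ decreases, so every limit point satisfies $|\log V(q)|=|\log q|$ and must equal $1$. ∎

## B Optimal monotone activations

Fix $\varepsilon\in(0,1)$ and a nondecreasing Lipschitz $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$H_0=(1-\varepsilon)\frac{\eta_{\mathcal M}}p,\qquad w=H_0\,g(\tau)\int\psi'^2,\qquad f(x)=\sqrt H\,\psi\Big(\frac{x-\tau}w\Big), \tag{8}$$

with $H$ fixed by criticality. Then $w\asymp\tau\eta_{\mathcal M}$ and $\tau w\to0$. Hence $g\sim g(\tau)$ uniformly on $[\tau,\tau+w]$, and $\bar\Phi(\tau+w)\sim p$. It follows that

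$$H\sim H_0,\qquad\eta\sim(1-\varepsilon)\eta_{\mathcal M},\qquad U(q)\le H\,\bar\Phi(\tau/\sqrt q).$$

The last bound tends to zero for fixed $q<Q$. For finite $Q$ it gives $U(Q)\le(1-\varepsilon+o(1))(Q-1)$. For $Q=\infty$ it gives $U(q)\le H\mu q/\tau^2=(1-\varepsilon+o(1))q$, uniformly in $q$. By Lemma 4, $f\in\mathcal M$ for small $p$.

If $\psi$ is linear on $[0,1]$, then $f\in\mathcal C$ and

$$\kappa=\frac1{\gamma([\tau,\tau+w])}\sim\frac1{H_0\,g(\tau)^2}\sim\frac{\kappa_{\mathcal M}}{1-\varepsilon}.$$

Letting $\varepsilon\downarrow0$ completes the proof of Theorem 1(a) and (b). ∎

## C The optimal signal share over all activations

**Upper bound.** Let $f\in\mathcal A$. Take a finite $q\in(1,Q]$, and put $t=1-1/q$ and $B=\sqrt q\,(q-1+\eta)$. For each component $I$ of the open set $\{f\ne0\}$, define

$$\eta_I=\int_If^2\,d\gamma,\qquad\chi_I=\int_If'^2\,d\gamma,\qquad B_I=\int_If^2e^{tx^2/2}\,d\gamma,\qquad g_I=\sup_Ig.$$

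Then $\sum\eta_I=\eta$ and $\sum\chi_I\le1$. By (2) and (7), $\sum B_I\le B$. Moreover

$$\eta_I\le B_I\big(\sqrt{2\pi}\,g_I\big)^t. \tag{9}$$

Call $I$ *narrow* if $\inf_Ig\ge e^{-1/\lambda}g_I$, and *wide* otherwise.

A narrow component has finite length $w$, and $f$ vanishes at its endpoints. Wirtinger's inequality $\int_If^2\le(w/\pi)^2\int_If'^2$ and sparsity give

$$\eta_I\le e^{1/\lambda}w^2\chi_I/\pi^2,\qquad wg_I\le e^{1/\lambda}p.$$

Eliminating $w$ yields $g_I\le e^{3/(2\lambda)}(p/\pi)\sqrt{\chi_I/\eta_I}$. Substituting into (9),

$$\eta_I^{1+t/2}\le B_I\,\chi_I^{t/2}\big(\sqrt{2/\pi}\,e^{3/(2\lambda)}p\big)^t. \tag{10}$$

For a wide component, let $x_0$ be its distance from the origin and put $x_1=(x_0^2+2/\lambda)^{1/2}$. Either $I$ or $-I$ contains $(x_0,x_1)$, so

$$p\ge\frac1{x_1}\int_{x_0}^{x_1}x\,g(x)\,dx=\frac{(1-e^{-1/\lambda})\,g_I}{x_1}.$$

If $x_0^2\le2\lambda$, this gives $g_I\le Cp\lambda^{3/2}$. If $x_0^2>2\lambda$, then $g_I\le p$ and the same bound holds.

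Raise (10) to the power $2/(2+t)$ and sum over the narrow components, using Hölder's inequality with exponents $(2+t)/2$ and $(2+t)/t$. Sum (9) over the wide components. The result is

$$\eta\le\Big[B\big(\sqrt{2/\pi}\,e^{3/(2\lambda)}p\big)^t\Big]^{2/(2+t)}+B\big(Cp\lambda^{3/2}\big)^t. \tag{11}$$

For finite $Q$, take $q=Q$. Then (11) shows that $\eta\to0$, so $B\to B_Q$. The second term is negligible, and $\eta\le(1+o(1))\eta_{\mathcal A}$.

For $Q=\infty$, take $q=4\lambda/9$. Since $B\le q^{3/2}$, the second term is $O(p\lambda^3)$. In the first term,

$$B^{2/(2+t)}\le(1+o(1))\,q,\qquad p^{2t/(2+t)}=p^{\frac23-\frac4{9q-3}}\sim e\,p^{2/3}.$$

Again $\eta\le(1+o(1))\eta_{\mathcal A}$.

**Construction.** Take (4) and (5). Then $a^2\sim4\lambda/(2+\theta)$ and $p/g(a)=p^{\theta/(2+\theta)+o(1)}$. Hence $w$ exists for small $p$, with $w\sim p/g(a)$ and $aw\to0$. So $g\sim g(a)$ uniformly on the support of $f$, and criticality gives

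$$\eta\sim r_\psi w^2\sim2\pi r_\psi\,p^2e^{a^2},\qquad\|f'\|_\infty^2\le C/p.$$

With (5), this proves (6) and $\eta\,e^{\theta a^2/2}\sim(1-\varepsilon)B_Q$. By (7), uniformly in $q\ge1$,

$$U(q)\sim(1-\varepsilon)\,B_Q\,q^{-1/2}\exp\Big(-\frac{a^2}2\Big(\frac1q-\frac1Q\Big)\Big).$$

This tends to zero for fixed $q<Q$. For finite $Q$, it gives $U(Q)\to(1-\varepsilon)(Q-1)$. For $Q=\infty$,

$$\max_{q>0}\,q^{-3/2}e^{-a^2/(2q)}=\Big(\frac3{ea^2}\Big)^{3/2}\sim\frac1{B_\infty},$$

so $\sup_{q\ge1}U(q)/q\le1-\varepsilon+o(1)$. By Lemma 4, $f\in\mathcal A$ for small $p$. Taking the sine profile and letting $\varepsilon\downarrow0$ proves Theorem 2(a).

Finally, $f'=0$ almost everywhere on $\{f=0\}$. Cauchy–Schwarz therefore gives $1=(\mathbb Ef'(Z)^2)^2\le p\kappa$ for every $f\in\mathcal A$. The tent gives equality, which proves Theorem 2(b). ∎

## D Correlation maps and the separation of inputs

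Let $a_k$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $\sum a_k^2=\eta$ and $\sum ka_k^2=1$. Then $\delta_0=1$ and $\delta_{l+1}=D(\delta_l)$, where

$$D(\delta)=1-R(1-\delta)=\sum_ka_k^2\big(1-(1-\delta)^k\big).$$

On $[0,1]$ the map $D$ is increasing and $D(\delta)\le\delta$. Also $R'(\rho)=\mathbb Ef'(X)f'(X')$ is convex on $[0,1]$, because its power series has nonnegative coefficients.

### D.1 General and smooth activations

Put $n=1/\eta\ge1$. Jensen's inequality with weights $a_k^2/\eta$ gives the first inequality in

$$D(\delta)\le\frac{1-(1-\delta)^n}n\le\frac{\delta}{1+(n-1)\delta/2}.$$

For the second, consider $n\delta-(1-(1-\delta)^n)(1+(n-1)\delta/2)$. This function and its derivative vanish at $0$, and its second derivative is $\frac12n(n^2-1)\,\delta(1-\delta)^{n-2}\ge0$. Thus $1/\delta_l$ increases by at least $(n-1)/2$ per layer, and for $\eta<1$,

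$$\delta_L\le\frac{2\eta}{(1-\eta)L}. \tag{12}$$

Conversely, suppose that $f'$ is Lipschitz and $\mathbb Ef''(Z)^2=\sum k(k-1)a_k^2\le J$, where $J\ge1$. Then $D(\delta)\ge\delta-J\delta^2/2$. For $t_l=1/(J(l+1))$ this gives $D(t_l)\ge t_{l+1}$, so by induction

$$\delta_L\ge\frac1{J(L+1)}. \tag{13}$$

For (4) or (8) with $\psi'$ Lipschitz on $\mathbb R$, we may take $J=C/w^2$. The $\sin^2$ bump has $w^2\asymp\eta_{\mathcal A}$, so (12) and (13) prove Theorem 2(c). A smooth ramp (8) has $w^2\asymp\lambda\eta_{\mathcal M}^2$, which gives the lower bound for $\mathcal M$ in Theorem 1(c).

### D.2 Monotone activations

Let $f\in\mathcal M$. The covariance matrix of $(X,X')$ has eigenvalues at most $2$, so its density is at most $(2\pi)^{-1}(1-\rho^2)^{-1/2}e^{-(x^2+x'^2)/4}$. Therefore

$$R'(\rho)\le\frac{K(f)}{\sqrt{1-\rho}}\quad(0\le\rho<1),\qquad K(f)=\frac1{2\pi}\Big(\int|f'|\,e^{-x^2/4}dx\Big)^2. \tag{14}$$

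By monotonicity and (2), $f(x)^2\,\bar\Phi(|x|/\sqrt q)\le q$ for $|x|\ge\tau$. For $Q=\infty$, taking $q=x^2$ gives $f(x)^2\le Cx^2$. For finite $Q$, taking $q=Q$ gives $f(x)^2\le C|x|e^{x^2/(2Q)}$. Tonelli's theorem now yields

$$\int|f'|\,e^{-x^2/4}dx=\frac12\int_{|x|\ge\tau}|xf(x)|\,e^{-x^2/4}dx\le\begin{cases}C\tau^{1/2}e^{-\theta\tau^2/4},&Q<\infty,\\C\tau e^{-\tau^2/4},&Q=\infty.\end{cases}$$

In both cases $K(f)\le K_0:=C\tau\eta_{\mathcal M}$. For small $p$ we have $p\le K_0=o(1/\tau)$.

Integrating (14) gives $D(\delta)\le2K_0\sqrt\delta$. Hence

$$\frac{\delta_k}{4K_0^2}\le\Big(\frac1{4K_0^2}\Big)^{2^{-k}}\le\exp(2\lambda\,2^{-k}).$$

Put $\delta_*=16K_0^2$. After $k=\lceil\log_2(2\lambda)\rceil$ layers we have $\delta_k\le\delta_*$, and $k\le L/2$ for small $p$.

The function $D(\delta)/\delta=\int_0^1R'(1-t\delta)\,dt$ is convex. It equals $1$ at $0$ and is at most $1/2$ at $\delta_*$. So $D(\delta)\le\delta(1-\delta/(2\delta_*))$ on $[0,\delta_*]$, and each remaining layer increases $1/\delta_l$ by at least $1/(2\delta_*)$. Thus

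$$\delta_L\le4\delta_*/L\le C\lambda\eta_{\mathcal M}^2/L.$$

### D.3 The clipped ReLU

Let $f\in\mathcal C$ have linear part $I=[\tau,\tau+m]$. Since $\gamma(I)\le(2\pi)^{-1/2}e^{-\tau^2/4}\int_Ie^{-x^2/4}dx$,

$$K_0\ge K(f)\ge\frac1{\sqrt{2\pi}}\int_Ie^{(\tau^2-x^2)/4}dx\ge c\min(m,1/\tau).$$

As $K_0=o(1/\tau)$, this forces $m\le CK_0$. For $\rho=1-t$ with $0<t\le1$, write $X'=\rho X+\sqrt{1-\rho^2}\,Z$ with $Z$ independent of $X$. Then

$$1-R'(1-t)=\mathbb P(X'\notin I\mid X\in I).$$

*Upper bound.* If $\tau\le X\le\tau+\sqrt t$ and $Z<-1$, then $X'<\tau$. The density of $X$ decreases on $I$, so the conditional probability is at least $\bar\Phi(1)\min(1,\sqrt t/m)$. Integrating gives $D(\delta)\le\delta(1-c\sqrt\delta/K_0)$ on $[0,\delta_*]$. After the first $k$ layers, each layer therefore increases $\delta_l^{-1/2}$ by at least $c/(2K_0)$. Hence $\delta_L\le CK_0^2/L^2$.

*Lower bound.* Take the clipped ReLU of App. B with $\varepsilon=1/2$, so that $m\asymp K_0$. Given $X\in I$, the density of $X$ is at most $2/m$, and

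$$|X'-X|\le\Delta:=t(\tau+m)+\sqrt{2t}\,|Z|.$$

Leaving $I$ requires $X$ to lie within $\Delta$ of an endpoint. So for $t\le m^2$ the conditional probability is at most $4\,\mathbb E\Delta/m\le C_1\sqrt t/m$, where we take $C_1\ge1$. Thus $D(\delta)\ge\delta(1-C_1\sqrt\delta/m)$ for $\delta\le m^2$.

For $t_l=m^2/(C_1(l+2))^2$ this gives $D(t_l)\ge t_l\,\frac{l+1}{l+2}\ge t_{l+1}$. By induction $\delta_L\ge t_L$, which completes the proof of Theorem 1(c). ∎

## E Gradient propagation at finite width

Let $f\in\mathcal A(p,Q)$ with $Q\ge3$, and let $N\le p^{-\alpha}$. Theorem 2 gives $\eta\le C\sqrt p$. In E.1–E.3 we also assume $L\le\sqrt p\,N$; in E.4 we check that this loses nothing. All $o(1)$ terms are uniform in $f$, $L$ and $N$.

### E.1 A Gaussian representation

Write $u^l=(\partial x^l/\partial x^0)u$, and put

$$q_l=1-\eta+\|x^{l-1}\|^2/N,\qquad e_l=q_l-1,$$

so that $e_1=0$. Let $\mathcal F_{l-1}$ be generated by the first $l-1$ layers. Given $\mathcal F_{l-1}$, with $G_{l-1}>0$, the coordinates of

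$$z^l=h^l/\sqrt{q_l},\qquad y^l=\sqrt{N/G_{l-1}}\;W^lu^{l-1}$$

form i.i.d. standard Gaussian pairs with correlation

$$r_l=\frac{\langle x^{l-1},u^{l-1}\rangle}{\sqrt{Nq_lG_{l-1}}},\qquad r_l^2\le\frac{\eta+e_l}{q_l}<1. \tag{15}$$

So $y^l=r_lz^l+\sqrt{1-r_l^2}\,\zeta^l$, where all the vectors $z^l,\zeta^l$ are independent and standard Gaussian. If $G_{l-1}=0$, draw $\zeta^l$ afresh. The forward pass depends only on the $z^l$, so conditioning on all of it leaves the law of the $\zeta^l$ unchanged.

Put $d^l=f'(h^l)$ and $Y_l=\|d^l\|^2/N$. When $Y_l>0$, let $\hat d^l=d^l/\|d^l\|$. Suppressing the layer index on coordinates, define

$$v_l^2=\sum_i\hat d_i^4\le1,\qquad S_l=\sum_i\hat d_i^2\zeta_i^2,\qquad S_l'=\sum_i\hat d_i^2y_i^2.$$

Then

$$G_l=G_{l-1}\,Y_l\,S_l'. \tag{16}$$

### E.2 The forward pass

We first show that stability bounds the fourth moment:

$$\mathbb Ef(Z)^4\le C. \tag{17}$$

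By (2) at $q=3$, we have $\int f^2e^{-x^2/6}dx\le C$. The function $f^2e^{-x^2/3}$ vanishes somewhere, and

$$\big|(f^2e^{-x^2/3})'\big|\le f'^2e^{-x^2/2}+Cf^2e^{-x^2/6}.$$

The right side has bounded integral, so $f^2e^{-x^2/3}\le C$. Multiplying by $f^2e^{-x^2/6}$ and integrating proves (17).

For a function $\varphi\ge0$, define the truncated layer average

$$\langle\varphi\rangle_l=\frac1N\sum_i\varphi(h_i^l)\,\mathbf 1\{|h_i^l|\le\lambda\}.$$

Let $\sigma$ be the first $l$ with $|e_l|>\lambda^{-2}$, so that $\{l<\sigma\}\in\mathcal F_{l-1}$. For $|x|\le\lambda$ and $l<\sigma$, the ratio of the $\mathcal N(0,q_l)$ density to $g$ is $1+e_l(x^2-1)/2+O(\lambda^4e_l^2)$. Hence, on $\{l<\sigma\}$,

$$\mathbb E[\langle\varphi\rangle_l\mid\mathcal F_{l-1}]=\mathbb E[\varphi(Z);|Z|\le\lambda]\,\big(1+\beta_\varphi e_l+O(\lambda^4e_l^2)\big)\le C\,\mathbb E\varphi(Z), \tag{18}$$

where $\beta_\varphi$ is deterministic, independent of $l$, and satisfies $|\beta_\varphi|\le\lambda^2$. Likewise, the conditional variance of $\langle\varphi\rangle_l$ is at most $C\,\mathbb E\varphi(Z)^2/N$.

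**Lemma 5.** *With probability $1-o(1)$ the forward pass is regular, by which we mean that $\sigma>L+1$, that $|z_i^l|,|h_i^l|\le\lambda$ for all $i$ and $l\le L$, and that*

$$\sum_{l\le L+1}e_l^2\le Cp^{1/4},\qquad\max_{k\le L}\Big|\sum_{l\le k}e_l\Big|\le Cp^{1/8},\qquad\frac1{N^2}\sum_{l=1}^L\sum_i(x_i^l)^4\le p^{1/4}.$$

*Proof.* For $l\le L$, let $\xi_l=\mathbf 1\{l<\sigma\}\big(\langle f^2\rangle_l-\mathbb E[\langle f^2\rangle_l\mid\mathcal F_{l-1}]\big)$. By (17) and (18), both

$$\sum_{l\le L}\xi_l^2\qquad\text{and}\qquad\frac1N\sum_{l\le L}\mathbf 1\{l<\sigma\}\langle f^4\rangle_l$$

have mean at most $CL/N\le C\sqrt p$. By the inequalities of Markov and Doob, with probability $1-o(1)$ both are at most $p^{1/4}$, and all partial sums of the $\xi_l$ have modulus at most $p^{1/8}$. Since $NL\le p^{-2\alpha}$, a union bound also gives $|z_i^l|\le\lambda/2$ throughout, with probability $1-o(1)$.

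On these events the truncation has no effect for $l<\sigma$, and

$$e_{l+1}=\beta e_l+O(\eta\lambda^4e_l^2)+\xi_l-\omega. \tag{19}$$

Here $|\beta|\le\eta\lambda^2=o(1)$. Also $\omega=\mathbb E[f(Z)^2;|Z|>\lambda]\le Ce^{-\lambda^2/4}$ by (17), so $L\omega=o(p)$.

It follows that $|e_{l+1}|\le|e_l|/2+|\xi_l|+\omega$. By induction $|e_l|\le3p^{1/8}$, so $\sigma>L+1$. The same recursion gives $\sum e_l^2\le Cp^{1/4}$. Finally, summing (19) over $l\le k$ gives $(1-\beta)\sum_{l\le k}e_l=O(p^{1/8})$. ∎

On a regular pass, $\|x^l\|^2/N\le Cp^{1/8}$ for $0\le l\le L$. By (15), $r_l^2\le Cp^{1/8}$ whatever the values of the $\zeta$'s.

### E.3 Reduction to independent factors

**Lemma 6.** *Condition on the forward pass, suppose that $Y_l>0$, and write $S=S_l$ and $v=v_l$. With absolute constants,*

$$\mathbb P(|\log S|>t)\le Cv^2e^{-t/4}\quad(t\ge1),$$

$$|\mathbb E\log S|+\mathbb E|\log S|^2+\mathbb E|\log S|^3\le Cv^2,\qquad\operatorname{Var}(\log S)\ge cv^2.$$

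*Proof.* We have $\mathbb ES=1$, $\mathbb E(S-1)^2=2v^2$ and $\mathbb E(S-1)^4\le Cv^4$. Chebyshev's inequality handles $\mathbb P(S>e^t)$. The probability $\mathbb P(S<e^{-t})$ is at most $Cv^4$. It is also at most

$$e\,\mathbb E\exp(-e^tS)=e\prod_i(1+2e^t\hat d_i^2)^{-1/2}\le Ce^{-t/2}.$$

The geometric mean of these two bounds gives the tail estimate.

The second and third moments follow by integrating the tail and using $|\log S|\le e|S-1|$ on $\{|\log S|\le1\}$. The bound on the mean follows from $0\le S-1-\log S\le(S-1)\log S$ and Cauchy–Schwarz. Finally,

$$\operatorname{Cov}(S,\log S)\ge\mathbb E\frac{(S-1)^2}{1+S}\ge\frac{(2v^2)^2}{\mathbb E[(S-1)^2(1+S)]}\ge cv^2,$$

and $\operatorname{Var}(\log S)\ge\operatorname{Cov}(S,\log S)^2/(2v^2)$. ∎

**Lemma 7.** *Fix $M>0$ and condition on a regular forward pass. Let $k\le L$ be determined by that pass, with $Y_1,\dots,Y_k>0$ and $\sum_{l\le k}v_l^2\le M$. Then, with conditional probability $1-o(1)$ and uniformly over such passes,*

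$$\max_{j\le k}\Big|\log G_j-\sum_{l\le j}(\log Y_l+\log S_l)\Big|=o(1).$$

*Proof.* Put $A_l=\sum_i\hat d_i^2z_i\zeta_i$ and $T_l=N^{-1/2}\sum_ix_i\hat d_i\zeta_i$. Then

$$\mathbb EA_l^2\le\lambda^2v_l^2,\qquad\mathbb ET_l^2\le v_l\Big(N^{-2}\sum_ix_i^4\Big)^{1/2}.$$

By Cauchy–Schwarz and regularity, $\sum_{l\le k}\mathbb ET_l^2\le\sqrt M\,p^{1/8}$. Markov's inequality and Lemma 6 show that, with probability $1-o(1)$,

$$\sum_{l\le k}A_l^2\le\lambda^4,\qquad\sum_{l\le k}T_l^2\le p^{1/16},\qquad\min_{l\le k}S_l\ge1/\lambda.$$

Work on this event. Expanding $y_i^2$ gives

$$|S_l'/S_l-1|\le2\lambda^3r_l^2+2\lambda|r_lA_l|. \tag{20}$$

Since $r_l^2\le Cp^{1/8}$, the right side is $o(1)$, so $S_l'\ge1/(2\lambda)$. By (15),

$$r_{l+1}=(Nq_{l+1}S_l')^{-1/2}\sum_ix_i\hat d_iy_i.$$

Using $q_{l+1}\ge1/2$, we obtain

$$|r_{l+1}|\le2\sqrt\lambda\,\Big(\lambda\,|r_l|\,\frac{\|x^l\|}{\sqrt N}+|T_l|\Big)\le\frac{|r_l|}2+2\sqrt\lambda\,|T_l|.$$

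As $r_1^2\le\eta$, this implies $\sum_{l\le k}r_l^2\le C\lambda p^{1/16}$. Summing (20) and using Cauchy–Schwarz gives $\sum_{l\le k}|S_l'/S_l-1|=o(1)$. The claim follows from (16). ∎

### E.4 Proof of Theorem 3

For small $p$ we have $\kappa_{\mathcal X}\ge1/p$ for both classes.

**Part (a).** Suppose that $N\le c_*L\kappa_{\mathcal X}$, where $c_*$ will be chosen small.

If $N<p^{-3/4}$, then $\mathbb P(G_1>0)\le Np=o(1)$ and we are done. Otherwise, decreasing $L$ only enlarges $\mathcal G$, so we may take $L=\lceil N/(c_*\kappa_{\mathcal X})\rceil$. This is at most $\sqrt p\,N$ for small $p$.

Let $n_l$ be the number of nonzero coordinates of $d^l$. Apply (18) to $\varphi=\mathbf 1\{f'\neq0\}$ if $\mathcal X=\mathcal A$. If $\mathcal X=\mathcal M$, apply it to $\varphi=|f'|$ and use (3). By Markov's inequality and Lemma 5, with probability at least $0.98$ the pass is regular and

$$\sum_{l\le L}n_l\le CLNp\quad(\mathcal X=\mathcal A),\qquad\sum_{l\le L}\|d^l\|_1\le CLN\kappa_{\mathcal M}^{-1/2}\quad(\mathcal X=\mathcal M). \tag{21}$$

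Condition on such a pass.

*Case 1: some $Y_l<1/200$.* Condition also on $\zeta^1,\dots,\zeta^{l-1}$. If $G_{l-1}=0$, then $\mathcal G$ fails. Otherwise the mean of $G_l/G_{l-1}$ is at most $Y_l(1+\lambda^2r_l^2)\le1/100$. The event $\mathcal G$ requires this ratio to be at least $1/4$, so it has probability at most $0.04$.

*Case 2: every $Y_l\ge1/200$.* Cauchy–Schwarz gives $v_l^2\ge1/n_l$. Hölder's inequality $\|d\|_2^6\le\|d\|_1^2\|d\|_4^4$ gives $v_l^2\ge NY_l/\|d^l\|_1^2$. By convexity,

$$\sum_{l\le L}v_l^2\ge\frac{L^2}{\sum_ln_l}\qquad\text{and}\qquad\sum_{l\le L}v_l^2\ge\frac{NL^3}{200\,\big(\sum_l\|d^l\|_1\big)^2}.$$

With (21), in either class,

$$\sum_{l\le L}v_l^2\ge c_0\,\frac{L\kappa_{\mathcal X}}N\ge\frac{c_0}{c_*}=:M,$$

where $c_0>0$ does not depend on $c_*$. We may assume $M\ge1$. Let $k$ be the first index at which the partial sum reaches $M$. That partial sum is at most $M+1$.

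By Lemma 7, outside an event of probability $o(1)$, the event $\mathcal G$ forces $\sum_{l\le k}\log S_l$ into an interval of length $2$ determined by the forward pass. The summands are conditionally independent. By Lemma 6 their total variance is at least $cM$, and their centred third absolute moments sum to at most $CM$.

The Berry–Esseen theorem bounds the Kolmogorov distance to the Gaussian with the same mean and variance by a constant times the third-moment sum divided by the $3/2$ power of the variance. So the interval has probability at most $C/\sqrt M$. Choose $c_*$ to make this at most $0.04$.

Combining the two cases gives $\mathbb P(\mathcal G)\le0.02+0.04+o(1)\le1/10$.

**Part (b).** For each of the stated activations, $f'$ is supported in $[-\lambda,\lambda]$ and $\mathbb Ef'(Z)^4\le C\kappa_{\mathcal X}$. Suppose that $N\ge ML\kappa_{\mathcal X}$ for a large constant $M$. Then $L\le\sqrt p\,N$.

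On $\{l<\sigma\}$, (18) with $\varphi=f'^2$ gives

$$Y_l-1=\beta_\varphi e_l+O(\lambda^4e_l^2)+\xi_l'.$$

Here the martingale differences $\xi_l'$, set to zero for $l\ge\sigma$, satisfy $\mathbb E\sum_{l\le L}\xi_l'^2\le C/M$. Similarly, $N^{-1}\sum_{l\le L}\mathbf 1\{l<\sigma\}\langle f'^4\rangle_l$ has mean at most $C/M$. So, with probability at least $1-CM^{-1/2}-o(1)$, the pass is regular and

$$\max_{k\le L}\Big|\sum_{l\le k}\xi_l'\Big|\le M^{-1/4},\qquad\sum_{l\le L}\xi_l'^2\le M^{-1/2},\qquad\frac1{N^2}\sum_{l\le L}\|d^l\|_4^4\le M^{-1/2}.$$

On this event, Lemma 5 and $\log Y=(Y-1)+O((Y-1)^2)$ give, for large $M$ and small $p$,

$$\min_{l\le L}Y_l\ge\tfrac12,\qquad\max_{k\le L}\Big|\sum_{l\le k}\log Y_l\Big|\le\tfrac14,\qquad\sum_{l\le L}v_l^2\le4M^{-1/2}.$$

Condition on such a pass. By Lemma 6 and Kolmogorov's maximal inequality, all partial sums of $\log S_l$ have modulus at most $1/4$, except with probability $CM^{-1/2}$. By Lemma 7, outside a further event of probability $o(1)$,

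$$\max_{l\le L}|\log G_l|\le\tfrac12+o(1)<\log2.$$

Taking $M$ large gives $\mathbb P(\mathcal G)\ge9/10$. ∎
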